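# REACHING A STATIONARY POLICY WITHOUT LOSING AVERAGE REWARD TAKES $\tilde\Theta(\sqrt N)$ SAMPLES FOR $N$ AGENTS WITH SMOOTH POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how the cost of reaching a stationary policy in cooperative average-reward multi-agent reinforcement learning (MARL) scales with the number of agents $N$. In expectation, the output must have squared gradient norm at most $\epsilon$ and reward at most $\delta\le 1/32$ below that of the initial policy. Suppose that each agent's score function is bounded and Lipschitz with unit constants, and that the mixing time is at most $\tau$. For small $\epsilon$ and $N\ge C\tau^2/\epsilon^2$, we prove that every algorithm needs $\Omega(\sqrt N\tau^3/\epsilon^2)$ samples, even a centralized one with Boltzmann policies. A fully decentralized algorithm that never shares actions matches this bound up to logarithmic factors. For comparison, Hairi, Liu and Lu (2022) gave an $\mathcal O(N^2\epsilon^{-2}\log(N/\epsilon))$ bound for stationarity. If Lipschitz scores are replaced by their weaker assumption of a smooth objective, the optimal dependence on $N$ for our task becomes linear.

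## 1 INTRODUCTION

**1) Background and Motivations:** In fully decentralized MARL, agents act on a common environment and try to maximize the average of their private rewards. Hairi et al. (2022) studied the average-reward version in which actions are private too. Their actor-critic algorithm exchanges batches of scalar temporal-difference (TD) errors, and their sample complexity bound is $\mathcal O(N^2\epsilon^{-2}\log(N/\epsilon))$. They left scalability in the system size as an open direction. Two observations shape that question:

- First, linear growth looks like the natural limit. Each agent multiplies a shared scalar by its own random score, so the gradient estimate has variance of order $N$. Standard analyses pay for all of this variance.

- Second, a small gradient alone admits no lower bound for Boltzmann policies, the class used in their experiments. Making all agents nearly deterministic makes the gradient small without any samples (Proposition 1). We therefore also require that the output not lose much reward relative to the initial policy, as is expected of an ascent method.

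**2) Technical Challenges:** A lower bound must hold against a learner that knows the policy class, observes whole trajectories and chooses arbitrary joint actions. Such a learner can reweight old data, or repeat an action for $\tau$ steps to amplify its effect. Lower bounds for gradient oracles cover neither strategy. An upper bound below $N$ faces a different difficulty. With $\sqrt N/\epsilon$ samples, the squared error of the gradient estimate can be of order $\sqrt N\epsilon$, far above the signal $\epsilon$. We must show that a step consisting almost entirely of noise still raises the reward.

**3) Main Results and Contributions:** Assume that rewards lie in $[0,1]$, that the mixing time is at most $\tau$, and that each local score is bounded by $1$ and is $L$-Lipschitz, with $L\ge1$. Write
$$\ell:=\tau+L\sqrt\tau .$$
Our results for the task above are as follows:

- For small $\epsilon$, tolerance $\delta\le1/32$ and $N\ge C\ell^2/\epsilon^2$, every algorithm needs $\Omega(\sqrt N\tau^2\ell/\epsilon^2)$ samples (Theorem 1). For $\tau=1$, the hard instances have two states and an exact one-dimensional critic.

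- A decentralized algorithm uses $\tilde{\mathcal O}(\sqrt N\tau^2\ell/\epsilon^2)$ samples for every $N$ (Theorem 2). In the range of Theorem 1, the rate is therefore tight in $N,\tau,L$ and $\epsilon$ simultaneously, up to logarithms. The actor step of Hairi et al. (2022) also needs only $\tilde{\mathcal O}(\sqrt N)$ samples per batch, given a bounded and accurate critic (Theorem 3).

- If the objective is smooth but $L$ is unrestricted, the optimal dependence on the system size is $\Theta(N)$ (Corollary 1).

## 2 RELATED WORK

We quote all stationarity rates for the criterion $\|\nabla J\|^2\le\epsilon$.

**1) MARL Theoretical Analysis and Algorithm Design:** Zhang et al. (2018) proved asymptotic convergence of networked actor-critic methods. Finite-time bounds of order $\epsilon^{-2}\log\epsilon^{-1}$ were given by Hairi et al. (2022) for average reward and by Chen et al. (2022) for discounted reward. Both build on the mini-batch analysis of Xu et al. (2020). Kuba et al. (2021) quantified how the variance of multi-agent policy gradients grows with the number of agents. Rates free of $N$ are known under additional structure, such as spatial decay of correlations (Alfano & Rebeschini, 2021). We assume no such structure.

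**2) Related Literature in Single-Agent RL:** The standard bound for vanilla policy gradient is proportional to the estimator's variance (Yuan et al., 2022), and hence to $N$. Variance reduction achieves $\epsilon^{-3/2}$, with constants that depend on the second moment of the joint score (Paczolay et al., 2026). That moment is also of order $N$.

The closest lower bounds are those of Paczolay et al. (2026), which build on Arjevani et al. (2023). They hold in a black-box model that hides states and actions, and the authors note that they do not apply directly to ordinary MDP interaction. Cesani et al. (2026) prove a two-point lower bound in the MDP model, for global optimality under gradient domination. Neither paper addresses the number of agents. Papini et al. (2022) require improvement at every update, whereas we constrain only the output.

**3) Origins of the Techniques:** Our gradient estimator is the classical likelihood-ratio estimator (Williams, 1992; Baxter & Bartlett, 2001). We control its noise with the second-moment method for mixtures from hypothesis testing (Ingster & Suslina, 2003). The scale $\sqrt N$ is familiar from testing product distributions (Canonne et al., 2017), and our stopping statistic is of the type used by Chen & Qin (2010). Malladi et al. (2023) showed that high-dimensional update noise is tolerable when the Hessian is assumed to have low effective rank. Our lower bound converts information into correlation in the manner of Russo & Zou (2016).

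Table 1: Sample complexity for $L=1$. The last two rows include the reward requirement.

| Paper | Setting | Result |
|---|---|---|
| Hairi et al. (2022) | decentralized, average reward | $\mathcal O(N^2\epsilon^{-2}\log(N/\epsilon))$, up to critic error |
| Yuan et al. (2022), applied to the joint policy | centralized, discounted | $\tilde{\mathcal O}(\text{variance}\cdot\epsilon^{-2})$, variance of order $N$ |
| Paczolay et al. (2026) | black-box feedback | $\Theta(\epsilon^{-2})$ or $\Theta(\epsilon^{-3/2})$, depending on the oracle |
| **Theorem 1** | any algorithm, $N\ge C\tau^2/\epsilon^2$ | $\Omega(\sqrt N\tau^3\epsilon^{-2})$ |
| **Theorem 2** | decentralized, average reward | $\tilde{\mathcal O}(\sqrt N\tau^3\epsilon^{-2})$ |

## 3 MULTI-AGENT REINFORCEMENT LEARNING WITH AVERAGE REWARD

### 3.1 System Model

**Definition 1** (Networked Multi-Agent MDP). There are $N$ agents on a connected graph of diameter $D$, a finite state space $\mathcal S$, and finite action sets $\mathcal A^i$. At time $t$, every agent sees $s_t$. Agent $i$ then chooses $a_t^i$ and receives $r_{t+1}^i$. The joint law of the rewards and of $s_{t+1}$ depends only on $s_t$ and the joint action $a_t$.

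A *sample* is one step of this single trajectory. We write $\bar r_t=\frac1N\sum_ir_t^i$. Policies have the product form $\pi_\theta(a|s)=\prod_i\pi^i_{\theta^i}(a^i|s)$, where $\theta^i$ ranges over a Euclidean space of any finite dimension. The local score is $\psi^i=\nabla_{\theta^i}\log\pi^i_{\theta^i}(a^i|s)$, and $\psi=(\psi^1,\dots,\psi^N)$.

In our upper bounds, an agent sees only the state, its own action and reward, and its neighbors' messages. In our lower bound, one learner sees everything and chooses joint actions by any adaptive randomized rule.

### 3.2 Technical Assumptions

**Assumption 1.** Rewards lie in $[0,1]$. For every $\theta$, the state chain $P_\theta$ is irreducible and aperiodic, with stationary distribution $d_\theta$. For a known integer $\tau\ge1$ and all $\theta,s,k$,
$$\|P_\theta^k(s,\cdot)-d_\theta\|_{TV}\le2^{-\lfloor k/\tau\rfloor}.$$

The displayed condition holds whenever the usual mixing time is at most $\tau$ for every policy in the class.

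**Assumption 2.** Each local policy is positive and twice continuously differentiable in $\theta^i$. Moreover, (a) $\|\psi^i\|\le1$ and (b) $\|\nabla_{\theta^i}\psi^i\|\le L$, where $L\ge1$.

Boltzmann policies $\pi^i_{\theta^i}(a|s)\propto\exp\langle\theta^i,q^i_{s,a}\rangle$ with $\|q^i_{s,a}\|\le1/2$ satisfy this assumption with $L=1$. The normalization is per agent, so the joint score can have norm $\sqrt N$. Hairi et al. (2022) state a bound on the joint score with an unspecified constant, and use the per-agent bound (a) in their equations (35)–(36). In place of (b), they assume that the gradient of the objective is Lipschitz.

### 3.3 The Objective Function

The objective is $J(\theta)=\mathbb E_{s_0\sim d_\theta,\,a_0\sim\pi_\theta}[\bar r_1]$. The value function is $V_\theta(s)=\sum_{t\ge1}\mathbb E_\theta[\bar r_t-J(\theta)\mid s_0=s]$.

**Definition 2.** Given an initial parameter $\theta_0$, a random output $\hat\theta$ is an *$(\epsilon,\delta)$-solution* if
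$$\mathbb E\|\nabla J(\hat\theta)\|^2\le\epsilon\qquad\text{and}\qquad\mathbb EJ(\hat\theta)\ge J(\theta_0)-\delta .$$

Hairi et al. (2022) state only the first condition. The second follows by summing their ascent inequality (42), once its error terms are at most a small multiple of $\epsilon\delta$. Some condition of this kind is needed for a lower bound that covers Boltzmann policies.

**Proposition 1.** *For every Boltzmann class, every $\tau$ and every $\epsilon>0$, there is a single $\theta$ with $\|\nabla J(\theta)\|^2\le\epsilon$ in all MDPs satisfying Assumption 1.*

### 3.4 Policy Gradient Theorem

The policy gradient theorem, which is rederived in Lemma 5, reads
$$\nabla J(\theta)=\mathbb E_{s_0\sim d_\theta,\,a_0\sim\pi_\theta}\big[(\bar r_1+V_\theta(s_1))\psi_0\big].\tag{1}$$
Given the state, the local scores are independent and centered. Hence, for every vector $v$ and scalar random variable $Y$,
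$$\mathbb E\langle v,\psi\rangle^2\le\|v\|^2,\qquad\|\mathbb E[Y\psi]\|^2\le\mathbb EY^2 .\tag{2}$$
The second inequality follows from the first by Cauchy–Schwarz.

## 4 A CONSENSUS-BASED ALGORITHM WITH SMALL BATCHES

**1) The Estimation Step:** The agents run $\pi_\theta$ for $B$ consecutive blocks of $H$ steps. Let $S_b^i$ be the sum of agent $i$'s scores in block $b$. Let $\bar r_{(b)}$ be the network average of the last rewards of that block. The agents compute these $B$ averages along a spanning tree in $\mathcal O(D)$ rounds. Agent $i$ then forms
$$\hat g^i=\frac1B\sum_{b=1}^B\bar r_{(b)}S_b^i .\tag{3}$$

**2) The Stopping Test and the Actor Step:** The norm of $\hat g$ is dominated by noise, so it cannot tell the agents when to stop. They use the inner product of two successive estimates instead. This costs one more scalar per agent.

---
**Algorithm 1: Small-Batch Decentralized Policy Ascent**

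**Input:** $\theta_0$, accuracy $\epsilon$, block length $H$, batch size $B$, step-size $\alpha$.

For $t=0,1,\dots$:

1. Compute $\hat g_1$ and $\hat g_2$ by (3), from two successive batches under $\pi_{\theta_t}$.
2. Sum the scalars $\langle\hat g_1^i,\hat g_2^i\rangle$ over the network. If the sum is at most $\epsilon/8$, stop and **output** $\theta_t$.
3. Compute $\hat g_3$ from a further batch, and set $\theta_{t+1}^i=\theta_t^i+\alpha\hat g_3^i$.
---

## 5 THEORETICAL ANALYSIS

The symbols $c,C$ denote positive absolute constants that may change between occurrences. All proofs are in the Appendix.

### 5.1 Lower Bound for All Algorithms

**Theorem 1** (Sample Complexity Lower Bound). *Let $\tau,L\ge1$, $0<\epsilon\le c$ and $N\ge C\ell^2/\epsilon^2$. There is a family of MDPs satisfying Assumptions 1 and 2 on which every algorithm that always returns an $(\epsilon,1/32)$-solution has worst-case expected sample size at least*
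$$c\,\frac{\sqrt N\,\tau^2\ell}{\epsilon^2}.$$
*The MDPs share their state space, action sets, policy class and initial parameter $\theta_0=0$. Each agent has one scalar parameter and at most $16$ actions. In addition:*

*(i) If $L=1$, the policies are Boltzmann.*

*(ii) If $\tau=1$, there are two states and $\nabla J$ is $C$-Lipschitz. A single feature satisfies Assumptions 4 and 5 of Hairi et al. (2022), with $\lambda_A=2$ and zero critic approximation error.*

In the hard instances, the reward rises gently along a hidden direction $u\in\mathbb R^N$. A stationary policy with good reward must move far along $u$. Following a poor estimate of $u$ achieves this, but it also gives every agent a bias in an irrelevant direction. The environment tests for such biases and withholds the reward when it finds them.

For $L=1$, this test is sensitive at $\|\theta\|^2\asymp\sqrt N/\tau$. To pass it, the learner must acquire about $\sqrt N\tau/\epsilon$ nats of information about $u$. A sample supplies only about $\epsilon/\tau^2$ nats. The same test prevents amplification by repeated actions.

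### 5.2 Convergence Analysis for Algorithm 1

For $\epsilon,\delta\in(0,1]$, define
$$\Lambda=\log\frac{eNL\tau}{\epsilon\delta},\qquad H=\lceil C_1\tau\Lambda\rceil,\qquad\ell_H=H+L\sqrt H,\tag{4}$$
where $C_1$ is a sufficiently large absolute constant.

**Theorem 2** (Matching Upper Bound). *Suppose that Assumptions 1 and 2 hold. Let $\alpha=1/(4\ell_H)$ and $B=\lceil C_2\sqrt NH\Lambda/\epsilon\rceil$, with $C_2$ a sufficiently large absolute constant. Then Algorithm 1 returns an $(\epsilon,\delta)$-solution. In expectation, it uses*
$$\mathcal O\Big(\frac{\sqrt N\,\tau^2\ell}{\epsilon^2}\Lambda^4\Big)\text{ samples}\qquad\text{and}\qquad\mathcal O\Big(\frac{D\ell\Lambda}{\epsilon}\Big)\text{ communication rounds}.$$

The main step is Lemma 7. Consider centered noise of size $\sigma$ for each agent and in each direction. Smoothness bounds its effect on the reward by a multiple of $N\sigma^2$. We instead compare the trajectory law, averaged over the noise, with the noiseless trajectory law. No reward function can distinguish the two by more than a multiple of $\sqrt N\sigma^2$.

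Under a smoothness assumption on $J$ alone, this saving is impossible.

**Corollary 1** (Smooth Objective Only). *Replace Assumption 2(b) by the condition that $\nabla J$ is $L_J$-Lipschitz. Fix $\tau\ge1$, $L_J\ge C$, $0<\epsilon\le c$ and $0<\delta\le1/32$. The optimal worst-case expected sample size for an $(\epsilon,\delta)$-solution is $\Theta(N)$ as $N\to\infty$. It is at least $cN/\epsilon$ for all $N\ge C/\epsilon^2$.*

### 5.3 Convergence Analysis for the TD-Sharing Actor

Let $\phi$ be state features with $\|\phi(s)\|\le1$. In iteration $t$ of the algorithm of Hairi et al. (2022), a critic first supplies vectors $w_t^i$. For $B$ steps, agent $i$ then computes
$$\delta_l^i=r_{l+1}^i-\mu_l^i+(\phi(s_{l+1})-\phi(s_l))^Tw_t^i,\qquad\mu_{l+1}^i=(1-\alpha)\mu_l^i+\alpha r_{l+1}^i,$$
with $\mu_0^i\in[0,1]$. After gossip with a doubly stochastic matrix $A$, it updates
$$\theta_{t+1}^i=\theta_t^i+\frac\alpha B\sum_{l=0}^{B-1}\Big(\sum_j[A^{t_{\rm gossip}}]_{ij}\delta_l^j\Big)\psi_l^i .\tag{5}$$
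With $\bar w_t=\frac1N\sum_iw_t^i$, define the critic errors
$$\mathcal E_t=\mathbb E_{s\sim d_{\theta_t}}(\phi(s)^T\bar w_t-V_{\theta_t}(s))^2,\qquad\mathcal E=\frac1T\sum_{t<T}\mathbb E\mathcal E_t .$$

**Theorem 3** (TD-Sharing with Small Batches). *Suppose that Assumptions 1 and 2 hold and that $\|w_t^i\|\le R$ for all $i,t$, where $R\ge1$. With $H$ as in (4), take*
$$\alpha=\frac1{50R\ell_H},\quad T=\Big\lceil\frac8{\alpha\epsilon}\Big\rceil,\quad B\ge\frac{CR\tau H\sqrt N}{\epsilon\delta},\quad\Big\|A^{t_{\rm gossip}}-\frac{\mathbf 1\mathbf 1^T}N\Big\|\le\frac1B .$$
*For $\hat T$ uniform on $\{0,\dots,T-1\}$, the iteration (5) satisfies*
$$\mathbb E\|\nabla J(\theta_{\hat T})\|^2\le\epsilon+4\mathcal E,\qquad\mathbb EJ(\theta_{\hat T})\ge J(\theta_0)-\delta-9\mathcal E/\epsilon .$$

For fixed $\tau,L,R,\delta$, the actor thus uses $\tilde{\mathcal O}(\sqrt N/\epsilon^2)$ samples. This count excludes the critic's samples. The accuracy required of the critic does not depend on $N$, and it concerns only the average $\bar w_t$.

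## 6 CONCLUSION AND DISCUSSION

For stationarity without loss of reward, the optimal exponent of $N$ is $1/2$ with Lipschitz local scores and $1$ with only a smooth objective. In the first case, the dependence on mixing time, policy curvature and accuracy is also tight up to logarithms, provided $N\ge C\ell^2/\epsilon^2$. In that range, variance reduction cannot improve the factor $\epsilon^{-2}$.

We have not determined the complexity for smaller $N$. Our hard instances for large $\tau$ also have exponentially many states, so small state spaces may allow a better dependence on $\tau$.

## A APPENDIX

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

### A.1 The Hard Instances

Set $h=2$ if $\tau<200$, and $h=\lfloor\tau/100\rfloor$ otherwise. Put $\kappa=\max\{h,L\sqrt h\}$. Then
$$\tau/200\le h\le2\tau,\qquad\ell/400\le\kappa\le2\ell .\tag{6}$$
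The instances are indexed by $u\in\mathcal U=[-N^{-1/2},N^{-1/2}]^N$. They also depend on a number $\lambda>0$, chosen in Section A.3.

**The experiment.** Each agent $i$ supplies $h$ pairs of signs $(x_k^i,z_k^i)\in\{\pm1\}^2$. Define
$$X_i=\frac1{\sqrt h}\sum_kx_k^i,\qquad Q_1=\frac{\|X\|^2-N}{\sqrt N},\qquad Q_2=\frac1{\sqrt{Nh}}\sum_{i,k}z_k^i .$$
Let $\gamma(y)=\min\{1,\max\{0,3-y\}\}$ and $\operatorname{sig}(y)=1/(1+e^{-y})$. The outcome $Y\in\{0,1\}$ equals $1$ with probability
$$\tfrac12\,\gamma(Q_1)\,\gamma(Q_2)\operatorname{sig}(\lambda\langle u,X\rangle).$$

**The policies.** In every state, all signs are independent, with
$$\Pr(x_k^i=x)\propto e^{x\theta^i/8},\qquad\Pr(z_k^i=z)\propto e^{z\eta(\theta^i)/8}.$$
If $L\le\sqrt h$, take $\eta\equiv0$. The class is then Boltzmann, and $\kappa=h$. Otherwise, take $\eta(y)=\sqrt{y^2+L^{-2}}-L^{-1}$, so that $\kappa=L\sqrt h$.

**The MDP for $\tau<200$.** The states are i.i.d. uniform on $\{\pm1\}$. An action consists of both pairs of signs. Each step performs one experiment, and every agent receives $Y/2$.

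**The MDP for $\tau\ge200$.** An action is one pair of signs. There are two kinds of states.

- A *collecting state* records the number $k<h$ of steps taken in the current experiment, each agent's running sum of $x$-signs, and the total of the $z$-signs. Only attainable values are included. Collecting states pay nothing. The $h$-th step completes the experiment and leads to the payout state $Y$.
- In the *payout state* $Y\in\{0,1\}$, every agent receives $Y$. The chain moves to the empty collecting state with probability $1/h$, and otherwise stays.

The trajectory starts in the empty collecting state.

With the signs drawn from $\pi_\theta$, define
$$\Gamma_j(\theta)=\mathbb E\gamma(Q_j),\qquad F_u(\theta)=\mathbb E[\gamma(Q_1)\operatorname{sig}(\lambda\langle u,X\rangle)].$$

**Lemma 1.** *The instances satisfy Assumptions 1 and 2. Their objectives satisfy $J_u=\frac14\Gamma_2F_u\le\frac14\Gamma_1\Gamma_2$ and $J_u(0)\ge1/16$.*

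*Proof.* We have $|\eta'|\le1$ and $|\eta''|\le L$. The score of one pair is $\frac18(x-\mathbb Ex)+\frac{\eta'}8(z-\mathbb Ez)$. Its absolute value is at most $1/2$, and that of its derivative is at most $\frac1{32}+\frac L4\le\frac L2$. So Assumption 2 holds for one pair and for two.

In both MDPs, $J_u=\frac12\Pr(Y=1)$. In the second, this is the renewal-reward formula, because the two phases have the same mean length $h$. Independence of the $x$-signs and $z$-signs gives $J_u=\frac14\Gamma_2F_u$.

At $\theta=0$, the variables $Q_1,Q_2$ are centered, with variances at most $2$ and $1$. Cantelli's inequality at level $2$ gives $\Gamma_1(0)\ge2/3$ and $\Gamma_2(0)\ge4/5$. The symmetry $X\mapsto-X$ gives $F_u(0)=\Gamma_1(0)/2$. Hence $J_u(0)\ge1/15$.

Assumption 1 is immediate for the first MDP. The second is irreducible, since all actions have positive probability and both outcomes are possible. It is aperiodic because it has self-loops.

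We claim that, from any state, the second chain is in payout state $0$ at time $2h$ with probability at least $1/64$. From payout state $1$, it suffices that three things happen:

- the chain leaves within $h$ steps, which has probability at least $1/2$;
- the next outcome is $0$, which has probability at least $1/2$;
- the chain then stays until time $2h$, which has probability at least $(1-1/h)^{2h}\ge1/16$.

From other states, only the last one or two are needed. By Doeblin's bound, the distance to stationarity after $90hj$ steps is at most $(63/64)^{45j}\le2^{-j}$. This distance is nonincreasing in time, and $90h\le\tau$. $\square$

### A.2 Supporting Lemmas for Theorem 1

Call $\theta$ *admissible* if $\Gamma_1(\theta)\Gamma_2(\theta)\ge1/16$. This notion does not depend on $u$. Let $m=\mathbb EX$ and $\tilde X=X-m$, so that $m_i=\sqrt h\tanh(\theta^i/8)$. Direct computation gives
$$\mathbb E\tilde X_i^2=1-m_i^2/h,\qquad\mathbb E\tilde X_i^4\le4,\qquad\operatorname{Var}(X_i^2)\le8m_i^2+8 .\tag{7}$$
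The last bound follows from $X_i^2=m_i^2+2m_i\tilde X_i+\tilde X_i^2$.

**Lemma 2.** *If $\theta$ is admissible, then:*

*(a) $\|m\|^2\le C\sqrt N$.*

*(b) $\|\mathbb E[\gamma(Q_1)\tilde X]\|\le CN^{-1/4}$.*

*(c) $\|\nabla\Gamma_2\|^2\le C\kappa/\sqrt N$. Also $m=m'+m''$, where $m',m''$ depend only on $\theta$ and satisfy $\|m'\|^2\le Ch\sqrt N/\kappa$ and $\|m''\|_1\le C\sqrt N$.*

*Proof.* Admissibility implies $\Pr(Q_j<3)\ge1/16$ for $j=1,2$.

(a) Let $y=\|m\|^2/\sqrt N$. By (7), $\mathbb EQ_1=(1-1/h)y\ge y/2$ and $\operatorname{Var}Q_1\le8+8y$. If $y>6$, Chebyshev's inequality gives $(y/2-3)^2\le16(8+8y)$. Hence $y\le C$.

(b) Write $\mathbb E[\gamma(Q_1)\mid X_i]=g_i(X_i^2)$, where $g_i$ is $N^{-1/2}$-Lipschitz. The $i$-th coordinate to be bounded is $\operatorname{Cov}(g_i(X_i^2),X_i)$. By (7),
$$\operatorname{Var}g_i(X_i^2)\le(8m_i^2+8)/N .$$
If $|m_i|\ge1$, Cauchy–Schwarz bounds the covariance in absolute value by $4|m_i|/\sqrt N$.

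If $|m_i|<1$, put $\beta=\sqrt h\theta^i/8$. Since $|\tanh(\theta^i/8)|\le2^{-1/2}$, we have $|\beta|\le2|m_i|$. The identity $\Pr(X_i=y)=e^{2\beta y}\Pr(X_i=-y)$ gives
$$\big|\mathbb E[X_i\mid X_i^2]\big|=|X_i|\tanh(|\beta X_i|)\le2|m_i|X_i^2 .$$
We may replace $X_i$ in the covariance by this conditional expectation. Since $\mathbb EX_i^4\le40$, Cauchy–Schwarz again gives the bound $C|m_i|/\sqrt N$. Summing squares and applying (a) proves (b).

(c) If $\eta\equiv0$, then $\Gamma_2$ is constant, and we take $m'=m$. Otherwise, put $\nu_i=\tanh(\eta(\theta^i)/8)\ge0$. The variable $Q_2$ has mean $\sqrt{h/N}\sum_i\nu_i$ and variance at most $1$. Chebyshev's inequality gives
$$\sum_i\nu_i\le7\sqrt{N/h}.\tag{8}$$
We have $\frac13\min\{Ly^2,|y|\}\le\eta(y)\le|y|$ and $\eta'(y)^2\le\min\{L^2y^2,1\}$. Let $I=\{i:|\theta^i|\le1/L\}$. Concavity of $\tanh$ on $[0,\infty)$ yields
$$\nu_i\ge\frac{L(\theta^i)^2}{48}\quad(i\in I),\qquad\nu_i\ge\max\Big\{\frac{|m_i|}{3\sqrt h},\frac1{48L}\Big\}\quad(i\notin I).$$
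Let $m'$ and $m''$ be the restrictions of $m$ to $I$ and to its complement. Since $m_i^2\le h(\theta^i)^2$, (8) gives $\|m'\|^2\le C\sqrt{Nh}/L=Ch\sqrt N/\kappa$. It also gives $\|m''\|_1\le21\sqrt N$.

In both cases, $\eta'(\theta^i)^2\le48L\nu_i$. The conditional mean of $\gamma(Q_2)$ given $\sum_kz_k^i$ is $(Nh)^{-1/2}$-Lipschitz in that sum, whose variance is at most $h$. Thus
$$\partial_i\Gamma_2=\frac{\eta'(\theta^i)}8\operatorname{Cov}\Big(\gamma(Q_2),\sum_kz_k^i\Big),\qquad\Big|\operatorname{Cov}\Big(\gamma(Q_2),\sum_kz_k^i\Big)\Big|\le\sqrt{\frac hN}.\tag{9}$$
Together with (8), this gives $\|\nabla\Gamma_2\|^2\le CL\sqrt{h/N}=C\kappa/\sqrt N$. $\square$

The next lemma shows that an admissible parameter has a large gradient unless it is well correlated with $u$.

**Lemma 3.** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose that*
$$\lambda\le c_0,\qquad\kappa/\sqrt N\le c_0h\lambda^2 .\tag{10}$$
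*If $u\in\mathcal U$, $\|u\|^2\ge1/4$, $\theta$ is admissible and $|\langle u,m'\rangle|\le1/\lambda$, then $\|\nabla J_u(\theta)\|^2\ge c_1h\lambda^2$.*

*Proof.* The constants $c,C$ below do not depend on $c_0$, which we take sufficiently small. Since $\kappa\ge h$, condition (10) gives $N^{-1/4}\le\sqrt{c_0}\,\lambda$. In particular, $N$ is large.

Put $y_0=\lambda\langle u,m\rangle$ and $\Delta=\langle u,\tilde X\rangle$. Lemma 2(c) gives $|y_0|\le1+C\lambda\le2$. By (7) and Lemma 2(a),
$$\tfrac15\le\tfrac14-\tfrac C{\sqrt N}\le\mathbb E\Delta^2\le1,\qquad\sum_i\mathbb E|u_i\tilde X_i|^3\le\tfrac C{\sqrt N},\qquad\mathbb E\Delta^4\le7 .$$
The Berry–Esseen theorem bounds the Kolmogorov distance between $\Delta$ and a centered Gaussian of the same variance by $(\mathbb E\Delta^2)^{-3/2}\sum_i\mathbb E|u_i\tilde X_i|^3$. Hence
$$\Pr(|\Delta|\le0.01)\le0.018+C/\sqrt N\le1/32 .$$
Since $\Gamma_1\ge1/16$, it follows that $\mathbb E[\gamma(Q_1)\Delta^2]\ge10^{-4}/32$.

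The score of the $x$-signs is $\sqrt h\tilde X/8$, so
$$\langle u,\nabla F_u\rangle=\frac{\sqrt h}8\,\mathbb E[\gamma(Q_1)\operatorname{sig}(y_0+\lambda\Delta)\Delta].$$
Expand $\operatorname{sig}$ to first order at $y_0$. By Lemma 2(b) and $\|u\|\le1$, the constant term contributes at most $CN^{-1/4}$ in absolute value to the expectation. The linear term contributes at least $c\lambda$. The remainder contributes at most $C\lambda^2$ in absolute value. Therefore $\|\nabla F_u\|\ge c\sqrt h\lambda$.

Finally, Lemma 2(c) and (10) give
$$4\|\nabla J_u\|\ge\tfrac1{16}\|\nabla F_u\|-\|\nabla\Gamma_2\|\ge(c-C\sqrt{c_0})\sqrt h\,\lambda .\qquad\square$$

From now on, draw $u$ from the prior with density proportional to $e^{-N\|u\|^2/2}$ on $\mathcal U$. Its coordinates are independent and centered, and $\mathbb E[Nu_i^2]>0.29$. By Hoeffding's inequality, $\Pr(\|u\|^2<1/4)\le1/128$ for $N\ge C$.

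**Lemma 4.** *Suppose that a learner runs for a bounded number of steps, completes at most $k$ experiments, and outputs $v$ with $\|v\|\le\rho$. Then*
$$\mathbb E\langle u,v\rangle^2\le2\rho^2(k\lambda^2+1)/N .$$

*Proof.* Generate each outcome in two stages. First toss a coin with success probability $\frac12\gamma(Q_1)\gamma(Q_2)$. On failure, set $Y=0$. On success, draw $Y$ with mean $\operatorname{sig}(\lambda\langle u,X\rangle)$. Include the coins and the learner's randomness in the history. Only the second-stage draws have conditional laws that depend on $u$. They occur only when $Q_1<3$, in which case $\|X\|^2\le4N$.

Both $\operatorname{sig}$ and $1-\operatorname{sig}$ are log-concave. Every posterior density is therefore $e^{-N\|u\|^2/2}$ times a log-concave function. Multiplying a Gaussian density by a log-concave function and normalizing does not increase the variance of any linear functional (Brascamp & Lieb, 1976). So the posterior variance of $\lambda\langle u,X\rangle$ before a second-stage draw is at most $4\lambda^2$.

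The KL divergence between Bernoulli laws with logits $y,y'$ is at most $(y-y')^2/8$, because $\operatorname{sig}'\le1/4$. Conditional mutual information is at most the average divergence to any fixed reference law. Taking the law at the posterior mean logit, each draw contributes at most $\lambda^2/2$. The chain rule and data processing give $I(u;v)\le k\lambda^2/2$.

Let $u'$ be an independent draw from the prior. Given $v$, Hoeffding's lemma shows that $\langle u',v\rangle$ is sub-Gaussian with variance proxy $\rho^2/N$. Hence $\mathbb E\exp(N\langle u',v\rangle^2/(4\rho^2))\le\sqrt2$. Now apply the variational inequality $\mathbb E_Pg\le KL(P\|Q)+\log\mathbb E_Qe^g$, with $P$ the law of $(u,v)$ and $Q$ that of $(u',v)$:
$$\frac N{4\rho^2}\,\mathbb E\langle u,v\rangle^2\le\frac{k\lambda^2}2+\log\sqrt2 .\qquad\square$$

### A.3 Proof of Theorem 1

Choose $\lambda$ so that $c_1h\lambda^2=128\epsilon$. By (6), the hypotheses on $\epsilon$ and $N$ imply (10). Suppose that an algorithm returns an $(\epsilon,1/32)$-solution for every $u\in\mathcal U$, using at most $n$ samples in expectation.

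By Lemma 1, $\mathbb E[\Gamma_1(\hat\theta)\Gamma_2(\hat\theta)]\ge4(\frac1{16}-\frac1{32})=\frac18$. So $\hat\theta$ is admissible with probability at least $1/16$. Each of the following events has probability at most $1/128$, the first two by Markov's inequality:

- the algorithm uses more than $128n$ samples;
- $\|\nabla J_u(\hat\theta)\|^2\ge128\epsilon$;
- $\|u\|^2<1/4$.

Set $v=m'(\hat\theta)$ if the algorithm stops within $128n$ steps with an admissible output, and set $v=0$ otherwise. By Lemma 3, $|\langle u,v\rangle|>1/\lambda$ with probability at least $1/32$.

In either MDP, $128n$ steps contain at most $k=256n/h$ experiments. Lemmas 2(c) and 4 give
$$\frac1{32\lambda^2}\le\frac{Ch}{\kappa\sqrt N}(k\lambda^2+1),\qquad\text{so}\qquad k\lambda^2+1\ge\frac{c\,\kappa\sqrt N}\epsilon .$$
The last expression is at least $2$ under our hypotheses. Therefore
$$n=\frac{hk}{256}\ge\frac{c\,h\kappa\sqrt N}{\epsilon\lambda^2}\ge\frac{c\,h^2\kappa\sqrt N}{\epsilon^2},$$
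and (6) gives the claimed bound. Part (i) holds because $L=1\le\sqrt h$.

For part (ii), the states are i.i.d. and do not affect the rewards, so $V_\theta\equiv0$. Take $\phi(s)=s$. Its span excludes the all-one vector, and $\mathbb E[(\phi(s')-\phi(s))\phi(s)]=-1$. Thus $\lambda_A=2$, and the TD fixed point $w=0$ is exact.

It remains to bound the Hessian. Write $\Gamma_2(\theta)=\tilde\Gamma(\eta(\theta^1),\dots,\eta(\theta^N))$. Both $F_u$ and $\tilde\Gamma$ are one-step expected rewards of Boltzmann policies. By Lemma 5(a) below, with $H=L=1$, their gradients and Hessians are bounded by absolute constants. The chain rule adds to $\nabla^2\Gamma_2$ a diagonal matrix with entries $\eta''(\theta^i)\partial_i\tilde\Gamma$. By the covariance bound in (9), these entries have absolute value at most $L/\sqrt N\le1$. The product rule now gives $\|\nabla^2J_u\|\le C$. $\square$

### A.4 Supporting Lemmas for Theorems 2 and 3

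For a block length $H$, let
$$f_s(\theta)=\mathbb E_\theta[\bar r_H\mid s_0=s],\qquad S=\sum_{t<H}\psi_t,\qquad\zeta=40H2^{-H/\tau}.$$
Differentiating the trajectory law gives $\nabla f_s=\mathbb E[\bar r_HS]$.

**Lemma 5.** *(a) $\|\nabla f_s\|\le\sqrt H$ and $\|\nabla^2f_s\|\le2\ell_H$.*

*(b) If $H\ge\tau$, then $|f_s-J|\le\zeta$ and $\|\nabla f_s-\nabla J\|\le\zeta$. This part does not use Assumption 2(b).*

*Proof.* (a) Let $v$ be a unit vector. The scores are martingale differences, so (2) gives $\mathbb E\langle v,S\rangle^2\le H$. This proves the gradient bound. Next,
$$v^T\nabla^2f_s\,v=\mathbb E\Big[\bar r_H\Big(\langle v,S\rangle^2-\sum_{t,i}\langle v^i,\psi_t^i\rangle^2\Big)\Big]+\mathbb E\Big[\bar r_H\sum_{t,i}\big(\langle v^i,\psi_t^i\rangle^2+(v^i)^T\nabla\psi_t^i\,v^i\big)\Big].$$
The first expectation lies in $[-H,H]$. In the second, each summand equals $(v^i)^T\nabla^2\pi^i\,v^i/\pi^i$. Ordered by $(t,i)$, these are martingale differences bounded by $2L\|v^i\|^2$. Their sum therefore has second moment at most $4L^2H$.

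(b) Put $q_k(s,a)=\mathbb E[\bar r_{k+1}\mid s_0=s,a_0=a]-J$ and $G_k(s)=\mathbb E_a[q_k(s,a)\psi]$. Assumption 1 gives $|q_k|\le4\cdot2^{-k/\tau}$ and $|f_s-J|\le4\cdot2^{-H/\tau}$. By (2), $\|G_k\|\le4\cdot2^{-k/\tau}$. We have
$$\nabla f_s=\sum_{k<H}(P_\theta^{H-1-k}G_k)(s).$$
By Assumption 1, the $k$-th term is within $32\cdot2^{-H/\tau}$ of $\mathbb E_{d_\theta}G_k$. Also $\sum_{k\ge H}\|\mathbb E_{d_\theta}G_k\|\le8\tau2^{-H/\tau}$. Hence $\nabla f_s$ is within $\zeta$ of $\sum_{k\ge0}\mathbb E_{d_\theta}G_k$.

As $H\to\infty$, both $f_s$ and $\nabla f_s$ converge uniformly in $\theta$. Therefore $J$ is differentiable, and
$$\nabla J=\sum_{k\ge0}\mathbb E_{d_\theta,\pi_\theta}[q_k\psi],\qquad\sum_{k\ge0}|q_k|\le8\tau .\tag{11}$$
This proves (b), and it is equivalent to (1). $\square$

For a random vector $Y$, define the sub-Gaussian Orlicz norm
$$\|Y\|_*=\inf\{\sigma>0:\mathbb Ee^{\|Y\|^2/\sigma^2}\le2\}.$$
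We use the following elementary facts:

- $\|Y\|_*\le2\sup\|Y\|$ and $\|Y-\mathbb EY\|_*\le2\|Y\|_*$;
- $\mathbb E\|Y\|^2\le\|Y\|_*^2$ and $\mathbb E\|Y\|^4\le2\|Y\|_*^4$;
- $\Pr(\|Y\|>y\|Y\|_*)\le2e^{-y^2}$.

Call $Z=(Z^1,\dots,Z^N)$ *$\sigma$-spread* if $\|Z^i\|_*\le\sigma$ for every agent $i$ and $\|\langle v,Z\rangle\|_*\le\sigma\|v\|$ for every $v$.

**Lemma 6.** *(a) A sum of $n$ martingale differences, each conditionally $\sigma$-spread, is $4\sigma\sqrt n$-spread.*

*(b) Given the state, $\psi$ is $8$-spread.*

*(c) Let $Z$ be $\sigma$-spread. Conditionally on $Z$, let $Z'$ be centered and $\sigma$-spread. If $y^2\sigma^4N\le1$, then $\mathbb Ee^{y\langle Z,Z'\rangle}\le1+y^2\sigma^4N$.*

*Proof.* If $\|Y\|_*\le\sigma$ and $\beta\ge0$, then
$$\mathbb E\big[e^{\beta\|Y\|}-\beta\|Y\|\big]\le e^{\beta^2\sigma^2}.\tag{12}$$
For $\beta\sigma\le1$, this follows from $e^y-y\le e^{y^2}$ and Jensen's inequality. For $\beta\sigma>1$, it follows from $\beta\|Y\|\le\beta^2\sigma^2/4+\|Y\|^2/\sigma^2$. In particular, a centered scalar $Y$ satisfies $\mathbb Ee^Y\le e^{\sigma^2}$.

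Pinelis (1994, Theorem 3.1) proves that Hilbert-space martingale differences $Y_j$ with finite exponential moments satisfy
$$\Pr\Big(\Big\|\sum_jY_j\Big\|\ge r\Big)\le2e^{-\beta r}\operatorname{ess\,sup}\prod_j\mathbb E_{j-1}\big[e^{\beta\|Y_j\|}-\beta\|Y_j\|\big].$$
Suppose that the conditional Orlicz norms are at most constants $\sigma_j$, and put $\Sigma=\sum_j\sigma_j^2$. By (12), the best $\beta$ gives the tail bound $2e^{-r^2/(4\Sigma)}$. Integrating it gives $\|\sum_jY_j\|_*\le\sqrt{12\Sigma}$.

Applying this to each agent's component and to each linear functional proves (a). Applying it to the independent terms $\langle v^i,\psi^i\rangle$ proves (b).

For (c), put $b=y^2\sigma^4N$. Conditioning on $Z$ and using Jensen's inequality twice,
$$\mathbb Ee^{y\langle Z,Z'\rangle}\le\mathbb Ee^{y^2\sigma^2\|Z\|^2}\le\Big(\frac1N\sum_i\mathbb Ee^{\|Z^i\|^2/\sigma^2}\Big)^b\le2^b\le1+b .\qquad\square$$

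**Lemma 7** (Cost of Spread Noise). *Let $Z$ be centered and $\sigma$-spread, with $\|Z^i\|\le1/2$ for all $i$. Then, for every $\theta$ and $s$,*
$$|\mathbb Ef_s(\theta+Z)-f_s(\theta)|\le2\ell_H\sqrt N\,\sigma^2 .$$

*Proof.* All scores in this proof are evaluated at $\theta$. For $z$ with $\|z^i\|\le1/2$, define the linearized policies
$$\tilde\pi_z^i=\pi^i_{\theta^i}\,(1+\langle z^i,\psi^i\rangle).$$
They are positive and sum to one. Let $\tilde f(z)$ be the expectation of $\bar r_H$ under them, starting from $s$.

*Step 1: the linearization error.* We have $|y-\log(1+y)|\le y^2$ for $|y|\le1/2$. Together with Assumption 2, this gives
$$\big|\log(\pi^i_{\theta^i+z^i}/\tilde\pi_z^i)\big|\le2L\|z^i\|^2 .$$
If two laws $P,Q$ have log-ratio bounded by $b$, Hoeffding's lemma gives $1=\mathbb E_Pe^{-\log(P/Q)}\le e^{-KL(P\|Q)+b^2/2}$. So $KL(P\|Q)\le b^2/2$.

By the chain rule, the two trajectory laws have divergence at most $2HL^2\sum_i\|z^i\|^4$. Pinsker's and Jensen's inequalities then give
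$$\mathbb E|f_s(\theta+Z)-\tilde f(Z)|\le L\Big(H\sum_i\mathbb E\|Z^i\|^4\Big)^{1/2}\le L\sqrt{2HN}\,\sigma^2 .\tag{13}$$

*Step 2: the mixture.* Let $\mathbb E_0$ denote expectation over a trajectory of $\pi_\theta$ from $s$, independent of $Z$. The mixture of the linearized trajectory laws has likelihood ratio
$$W=\mathbb E_Z\prod_{t<H}\prod_i(1+\langle Z^i,\psi_t^i\rangle).$$
Since $\mathbb E_0W=1$, Cauchy–Schwarz gives
$$|\mathbb E\tilde f(Z)-f_s(\theta)|=|\mathbb E_0[\bar r_H(W-1)]|\le(\mathbb E_0W^2-1)^{1/2}.\tag{14}$$

List the pairs $(t,i)$ in lexicographic order as $j=1,\dots,HN$, and let $i(j)$ be the agent in the $j$-th pair. For that pair, put $y_j=(1,\psi_t^i)$, and let $Y_j=y_1\otimes\dots\otimes y_j$. Then $W=\langle\mathcal T,Y_{HN}\rangle$, where
$$\mathcal T=\mathbb E_Z\bigotimes_j(1,Z^{i(j)})$$
is a deterministic tensor.

Condition on the trajectory up to $s_t$ and on the time-$t$ actions of the agents before $i$. The score $\psi_t^i$ remains centered and has norm at most $1$. So the conditional mean of $y_jy_j^T$ is at most $I$ in the semidefinite order. By induction,
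$$\mathbb E_0[Y_jY_j^T]\preceq\mathbb E_0[Y_{j-1}Y_{j-1}^T]\otimes I\preceq I .$$
This holds however the states depend on earlier actions. With $Z'$ an independent copy of $Z$, we obtain
$$\mathbb E_0W^2\le\|\mathcal T\|^2=\mathbb E\prod_i(1+\langle Z^i,Z'^i\rangle)^H\le\mathbb Ee^{H\langle Z,Z'\rangle}.$$
The last step uses that every factor is nonnegative.

If $H\sqrt N\sigma^2\le1$, Lemma 6(c) bounds (14) by $H\sqrt N\sigma^2$. Otherwise the same bound holds trivially for the left side of (14), since rewards lie in $[0,1]$. Adding (13) completes the proof. $\square$

Fix a reference state $s^\circ$, and write $f=f_{s^\circ}$.

**Lemma 8** (Ascent). *Let $\theta,g$ be deterministic, $\alpha\le1/(2\ell_H)$, and $\theta^+=\theta+\alpha(g+M+e)$. Suppose that $M$ is centered and $\sigma$-spread, that $\alpha\|M^i\|\le1/2$ for all $i$, and that $\|e\|\le\bar e$. Then*
$$\mathbb Ef(\theta^+)\ge f(\theta)+\alpha\Big(\tfrac12\|\nabla f(\theta)\|^2-\tfrac12\|g-\nabla f(\theta)\|^2-2\alpha\ell_H\sqrt N\sigma^2-\sqrt H\,\bar e\Big).$$

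*Proof.* Remove $e$ using $\|\nabla f\|\le\sqrt H$. Remove $M$ using Lemma 7 at the point $\theta+\alpha g$. The Hessian bound then gives $f(\theta+\alpha g)\ge f(\theta)+\alpha\langle\nabla f(\theta),g\rangle-\frac\alpha2\|g\|^2$, which rearranges to the claim. $\square$

### A.5 Proof of Theorem 2

Put $\sigma=256\sqrt{H/B}$ and $p=\epsilon^2\delta/(10^4H\ell_H)$. Choosing first $C_1$ and then $C_2$ large enough ensures
$$\zeta\le\frac{\epsilon\delta}{10^4H\sqrt N},\qquad\sqrt N\sigma^2\log\frac8p\le\frac\epsilon{200}.\tag{15}$$

**The estimator.** Condition on the history before a batch, and let $g=\nabla f(\theta_t)$. Block $b$ starts in some state $s_b$, and its term in (3) has conditional mean $\nabla f_{s_b}(\theta_t)$. By Lemma 6, $S_b$ is conditionally $32\sqrt H$-spread. The centered term is therefore $64\sqrt H$-spread. Lemmas 5 and 6(a) give
$$\hat g=g+M+e,\qquad M\text{ centered and }\sigma\text{-spread},\quad\|M^i\|\le2H,\quad\|e\|\le2\zeta .\tag{16}$$

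**The test.** Write $\hat g_j=g+M_j+e_j$. Since $\|\hat g_j\|\le H\sqrt N$, dropping $e_1$ and $e_2$ changes $\langle\hat g_1,\hat g_2\rangle$ by at most $4\zeta H\sqrt N+4\zeta^2\le\epsilon/100$.

Apply the sub-Gaussian tail bound to $\langle g,M_j\rangle$. Apply Markov's inequality to Lemma 6(c) with $y=\pm1/(\sqrt N\sigma^2)$. With conditional probability at least $1-p$,
$$|\langle g,M_j\rangle|\le\sigma\|g\|\sqrt{\log(8/p)}\quad(j=1,2),\qquad|\langle M_1,M_2\rangle|\le\sqrt N\sigma^2\log(8/p).$$
Call the test *accurate* in this case. By (15) and $2\|g\|\sqrt{\epsilon/200}\le\|g\|^2/4+\epsilon/50$, an accurate test satisfies
$$\big|\langle\hat g_1,\hat g_2\rangle-\|g\|^2\big|\le\|g\|^2/4+\epsilon/16 .$$
So an accurate test continues if $\|g\|^2>\epsilon/4$, and stops if $\|g\|^2\le\epsilon/20$.

**The updates.** The third batch is drawn after the test, so Lemma 8 applies conditionally on the test. By (15) and (16), an update raises $f$ in expectation by at least $\alpha(\|g\|^2/2-\epsilon/80)$. This is at least $\alpha\epsilon/80$ after an accurate test, and at least $-\alpha\epsilon/80$ in every case.

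Let $n_k$ be the number of updates in the first $k$ iterations. The expected number of inaccurate tests in these iterations is at most $p(\mathbb En_k+1)$. Summing the gains gives
$$1\ge\mathbb Ef(\theta_{n_k})-f(\theta_0)\ge\frac{\alpha\epsilon}{80}\big((1-2p)\mathbb En_k-2p\big).$$
Let $k\to\infty$. The expected number of iterations is at most $642\ell_H/\epsilon$, and $\mathbb Ef(\hat\theta)\ge f(\theta_0)-p$. Consequently,
$$\mathbb EJ(\hat\theta)\ge J(\theta_0)-p-2\zeta\ge J(\theta_0)-\delta .$$

Some test is inaccurate with probability at most $642p\ell_H/\epsilon$. Therefore
$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\frac\epsilon4+H\cdot\frac{642p\ell_H}\epsilon\le\frac\epsilon3,$$
and $\mathbb E\|\nabla J(\hat\theta)\|^2\le2\epsilon/3+2\zeta^2\le\epsilon$.

An iteration uses at most $3BH$ samples and $\mathcal O(D)$ rounds. Since $\ell_H\le C\ell\Lambda$, the stated complexities follow. $\square$

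### A.6 Proof of Theorem 3

Condition on the history up to the end of the critic step in iteration $t$. We have $|\delta_l^i|\le3R$. Let $\bar\delta_l$ be the network average of the TD-errors. Replacing the gossip outputs in (5) by $\bar\delta_l$ changes the update direction by at most $3R\sqrt N/B$ in norm.

The quantities $\mu_l^i$ and $\phi(s_l)$ are determined before $a_l$ is drawn, and $\psi_l$ is centered. So the conditional mean of $\bar\delta_l\psi_l$ is $G(s_l)$, where
$$G(s)=\mathbb E[(\bar r_1+\phi(s_1)^T\bar w_t)\psi_0\mid s_0=s].$$
Put $g=\mathbb E_{d_{\theta_t}}G$. By (1) and (2), $\|G\|\le2R$ and $\|g-\nabla J(\theta_t)\|^2\le\mathcal E_t$.

Write $P=P_{\theta_t}$ and $U=\sum_{k\ge0}(P^kG-g)$. Assumption 1 gives $\|U\|\le8R\tau$, and $G-g=U-PU$. Hence
$$\bar\delta_l\psi_l=g+Z_l+U(s_l)-U(s_{l+1}),\qquad Z_l=\bar\delta_l\psi_l-G(s_l)+U(s_{l+1})-PU(s_l).$$
The $Z_l$ are martingale differences. The term $\bar\delta_l\psi_l$ is conditionally $24R$-spread, and the other terms together have norm at most $18R\tau$. So $Z_l$ is conditionally $60R\tau$-spread, with $\|Z_l^i\|\le21R\tau$.

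The terms $U(s_l)-U(s_{l+1})$ telescope. Lemma 8 therefore applies with
$$M=\frac1B\sum_lZ_l,\qquad\sigma=\frac{240R\tau}{\sqrt B},\qquad\bar e=\frac{16R\tau+3R\sqrt N}B .$$
We also have $\|g-\nabla f(\theta_t)\|^2\le2\mathcal E_t+2\zeta^2$. The choice of $B$ and the first bound in (15) give
$$\mathbb Ef(\theta_{t+1})\ge\mathbb Ef(\theta_t)+\alpha\Big(\tfrac12\mathbb E\|\nabla f(\theta_t)\|^2-\mathbb E\mathcal E_t-\frac{\epsilon\delta}{20}\Big).$$

Note that $8/\epsilon\le\alpha T\le9/\epsilon$. Summing over $t<T$ gives $\mathbb E\|\nabla f(\theta_{\hat T})\|^2\le0.35\epsilon+2\mathcal E$. Summing up to any earlier time gives $\mathbb Ef(\theta_t)\ge f(\theta_0)-9\mathcal E/\epsilon-0.45\delta$. Lemma 5(b) converts these into the two claims. $\square$

### A.7 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* For the lower bound, apply Theorem 1(ii) with $\tau=1$ and $1+L=c\epsilon\sqrt N$. These instances have $C$-Lipschitz gradients, and they satisfy Assumption 1 for every $\tau$. The resulting bound is $cN/\epsilon$.

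For the upper bound, run $T=\lceil4L_J/\epsilon\rceil$ updates $\theta_{t+1}=\theta_t+\hat g/L_J$. Output an iterate chosen uniformly from $\theta_0,\dots,\theta_{T-1}$. The derivation of (16) does not use Assumption 2(b). It gives
$$\mathbb E\|\hat g-\nabla J\|^2\le2N\sigma^2+18\zeta^2\le\epsilon\delta/4$$
for $H=\lceil C\tau\log(e\tau/(\epsilon\delta))\rceil$ and $B=\lceil CNH/(\epsilon\delta)\rceil$. Smoothness of $J$ yields
$$\mathbb EJ(\theta_{t+1})\ge\mathbb EJ(\theta_t)+\frac1{2L_J}\Big(\mathbb E\|\nabla J(\theta_t)\|^2-\frac{\epsilon\delta}4\Big).$$
Summing shows that the output is an $(\epsilon,\delta)$-solution. The sample size $TBH$ is $\mathcal O(N)$ when the other parameters are fixed. $\square$

*Proof of Proposition 1.* For each agent, choose $v^i$ so that its finitely many distinct feature vectors have distinct inner products with $v^i$. Let $\theta=yv$ with $y\to\infty$. In each state, each local policy concentrates on actions that share one feature vector. A Boltzmann score is the feature minus its mean, so
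$$\omega:=\max_{i,s}\mathbb E[\|\psi^i\|^2\mid s]\to0$$
at a rate that does not depend on the MDP. By (11) and the argument for (2), $\|\nabla J(\theta)\|\le8\tau\sqrt\omega$. $\square$
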